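# FROM INDIFFERENCE-ZONE TO PAC GUARANTEE AT VANISHING RELATIVE COST FOR MANY INDEPENDENT NORMAL ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An indifference-zone (IZ) selection procedure must succeed only when the best mean exceeds all others by more than δ. A probably approximately correct (PAC) procedure must select within δ of the best at every configuration. For independent normal alternatives with a common known variance, we convert any IZ procedure, run with random labels, into a PAC procedure with the same δ and error probability α. At every configuration, the expected sample size grows by at most a factor 1+ε plus a term independent of the number of alternatives. With δ, α and the variance fixed, the two formulations therefore have the same first-order cost at large scale. The first-order conclusion extends to unknown, unequal variances bounded away from zero and infinity, if every alternative is sampled at least twice. Under common random numbers it can fail by an arbitrarily large factor. Our constants are too large for practical use.

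## 1 INTRODUCTION

A ranking-and-selection (R&S) procedure samples $k$ alternatives in order to find the one with the largest mean. Frequentist procedures usually offer one of two guarantees. The *indifference-zone* (IZ) guarantee of Bechhofer (1954) requires the best alternative to be selected with probability $1-\alpha$ when it leads by more than δ. The fully sequential procedures of Paulson (1964) and Kim and Nelson (2001) were designed for it. The *probably approximately correct* (PAC) guarantee requires a selection within δ of the best with probability $1-\alpha$, whatever the means are. Large problems often contain several nearly best alternatives, so the PAC guarantee is the relevant one for them (Ni et al. 2017; Ma and Henderson 2017).

The PAC guarantee implies the IZ guarantee, but the converse is false. Eckman and Henderson (2021) review structural conditions under which the converse does hold. Other work strengthens particular sequential procedures, e.g., Kao and Lai (1980) and Edwards (1987), the latter without asymptotic inflation of the sample size. Zhong and Hong (2018) widen Paulson's continuation region to obtain the PAC guarantee. They show that, as $\alpha\to0$, this multiplies the sample size of an alternative with gap $\Delta>\delta$ by $(\Delta+\lambda)/(\Delta-\delta+\lambda)$, where λ is a design parameter. They then argue that the total loss should be small for large $k$, because most gaps are large.

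Known complexity results do not determine this loss. Worst-case sample sizes linear in $k$ are attainable (Even-Dar et al. 2006; Hassidim et al. 2020; Zhong and Hong 2022; Huang et al. 2026). Garivier and Kaufmann (2021) find configuration-dependent constants for PAC selection, but with $k$ fixed and $\alpha\to0$. At fixed α, the configuration-dependent complexity of exact identification is now known up to constant factors (Aronow et al. 2026; Yao et al. 2026). The loss in question is itself a constant factor.

We therefore ask whether the claim of Zhong and Hong (2018) reflects a general law. Can *every* IZ procedure, however efficient, be given the PAC guarantee at negligible cost when $k$ is large? We obtain the following answers.

- For independent normal observations with a common known variance $\sigma^2$, it can. If the IZ procedure, run with random labels, uses $N$ observations, our PAC procedure uses $N'$, where
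$$\mathbb E N'\le(1+\varepsilon)\,\mathbb EN+C_\alpha\,\varepsilon^{-K}\max\{1,\sigma^2/\delta^2\}$$
for all $k$ and all means, and $K$ is an absolute constant (Theorems 1 and 2). No gaps need be large.
- For independent observations with unknown and unequal variances, the factor $1+\varepsilon$ is attained for all large $k$. Here the IZ procedure must sample each alternative at least twice, and the cost bound requires $\sigma_i/\delta\in[\varepsilon,1/\varepsilon]$. Compact families of positive non-normal densities are also allowed (Theorem 3).
- A conversion that first runs the IZ procedure cannot attain $\varepsilon=0$, and its additive term must grow polynomially in $1/\varepsilon$ (Proposition 1).
- Under common random numbers (CRNs), the PAC guarantee can cost an arbitrarily large factor more than the IZ guarantee (Theorem 4).

To our knowledge, no earlier conversion preserves the first-order cost of an arbitrary adaptive IZ procedure. Ours reads a short list of alternatives from the run of that procedure and then selects from the list, in the spirit of the clean-up stage of Boesel et al. (2003). The main idea is that a nearly best alternative can escape the list only if it was barely sampled or was hidden among many similar alternatives. In either case, the run would hardly change if its mean were lowered. Lowering the rivals of the best one at a time leads to a configuration at which the IZ guarantee applies.

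Section 2 treats a common known variance, and Section 3 treats unknown and unequal variances. Section 4 gives two examples that mark the limits of the conversion.

## 2 PROCEDURE FOR A COMMON KNOWN VARIANCE

Alternative $i\in\{1,\dots,k\}$ has a stream $X_{i,1},X_{i,2},\dots$ of i.i.d. observations with law $F_i$, everywhere positive density $f_i$, mean $\mu_i$ and variance $\sigma_i^2$. The streams are independent, except in Section 4.2. A *configuration* assigns to each alternative a law from the assumed model. We let $b$ denote an alternative with the largest mean.

A *procedure* repeatedly reads the next observation of an alternative of its choice. It may adapt and randomize, and it must stop almost surely at every configuration. It is a $(\delta,\alpha)$-PAC procedure, for $\delta>0$ and $0<\alpha<1$, if its selection $I$ satisfies
$$\mathbb P(\mu_b-\mu_I\le\delta)\ge1-\alpha \tag{1}$$
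at every configuration. It is a $(\delta,\alpha)$-IZ procedure if (1) holds at every *IZ configuration*, meaning one with $\mu_b>\max_{i\ne b}\mu_i+\delta$.

The *run* of a procedure is the record of its choices, observations and selection. A procedure is *symmetric* if relabeling the configuration relabels the distribution of the run in the same way. Any procedure becomes symmetric if the labels are first permuted at random. This preserves its guarantee and averages its expected sample size over the labelings.

In Sections 2 and 3, $\mathcal A$ is an arbitrary symmetric $(\delta,\alpha)$-IZ procedure. It takes $N_i$ observations from alternative $i$, takes $N=\sum_iN_i$ in total, and selects $I$.

### 2.1 Basic Tools

We need a PAC subroutine with linear cost. The following is a variant of those of Even-Dar et al. (2006) and Zhong and Hong (2022). Its hypothesis holds for normal observations with $c=1/10$.

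**Lemma 1** Suppose that $\mathbb P(|X_{i,1}-X_{i,2}|<c\sigma_i)\le1/16$ for all $i$ and a known $c>0$. For every nonempty set $L$ of alternatives, $x>0$ and $\rho\in(0,1/2]$, there is a procedure $\mathrm{Select}(L,x,\rho)$ that is $(x,\rho)$-PAC on $L$ and does not use the variances. Its expected sample size is at most $c_0|L|(1+\max_i\sigma_i^2/x^2)/\rho$, where $c_0$ depends only on $c$.

*Proof.* To estimate $\mu_i$ within $y$, take two observations with difference $V$, and then average $\lceil16V^2/(cy)^2\rceil$ new ones. By Chebyshev's inequality this fails with probability at most $1/8$. Its expected cost is at most $3+32\sigma_i^2/(cy)^2$. The median of $2m+1$ repetitions fails with probability at most $2^{2m+1}8^{-m-1}=2^{-m-2}$.

Run a knockout tournament on $L$, with a bye when needed. Decide the matches of round $r\ge1$ by new median estimates with $y=(x/8)(4/5)^r$ and $m=r+\lceil\log_2(1/\rho)\rceil$. Except with probability $\rho2^{-r}$, the best surviving mean falls by at most $2y$ in that round. These decrements sum to at most $x$. Round $r$ has at most $|L|2^{2-r}$ players, so the cost bound follows from $\sum_r r(25/32)^r<\infty$. ∎

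Write $\mathbb P^{i\to R}$ for probability when $F_i$ is replaced by the law $R$. For real $t\ge0$, let $d_t(F,R)$ be the total variation distance between the $\lfloor t\rfloor$-fold products of $F$ and $R$. If an event $A$ depends on stream $i$ only through its first $\lfloor t\rfloor$ entries, then
$$|\mathbb P(A)-\mathbb P^{i\to R}(A)|\le d_t(F_i,R). \tag{2}$$
This applies to $A=E\cap\{N_i\le t\}$ for every event $E$ of the run. We always have $d_t\le t\,d_1$. For normal laws with unit variance and means $\mu,\mu'$, we have $d_t\le\sqrt{\lfloor t\rfloor}\,|\mu-\mu'|$.

Inequality (2) permits only small changes. The next lemma permits a large change to an alternative that is hidden in a crowd $H$. Its proof combines an exchange of labels, as used by Simchowitz et al. (2017), with the averaging of likelihood ratios familiar from signal detection (Ingster and Suslina 2003). Let $f^{(t)}$ denote the $\lfloor t\rfloor$-fold product density.

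**Lemma 2** Let $H$ be a set of alternatives, $j\notin H$, and $R$ a law of the model. Let $E$ be an event of the run that is unchanged by exchanging the labels $j$ and $i$, for each $i\in H$. Suppose that $t,v,B,\gamma>0$ satisfy $|H|\ge B/\gamma^2$ and, for all $i\in H$,
$$\mathbb P(E,\,N_i>v)\le\gamma,\qquad d_v(F_i,R)\le\gamma,\qquad\int\big(f_j^{(t)}-Bf_i^{(t)}\big)^+\le\gamma .$$
Then $\mathbb P(E,\,N_j\le t)\le\mathbb P^{j\to R}(E)+4\gamma$.

*Proof.* Put $\mathbb P'=\mathbb P^{j\to R}$ and fix $i\in H$. The first two conditions and (2), followed by symmetry, give
$$\mathbb P(E,N_j\le t)\le\mathbb P^{i\to R}(E,N_j\le t)+2\gamma=\mathbb P^{i\to F_j,\;j\to R}(E,N_i\le t)+2\gamma .$$
Let $\Lambda_i$ be $f_j^{(t)}/f_i^{(t)}$ evaluated at the first $\lfloor t\rfloor$ entries of stream $i$, whether or not they are read. The last probability equals
$$\mathbb E'[\Lambda_i;\,E,\,N_i\le t]\le\mathbb E'[\min(\Lambda_i,B);\,E]+\gamma .$$
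Average over $i\in H$, and put $W=|H|^{-1}\sum_{i\in H}\min(\Lambda_i,B)$. Under $\mathbb P'$ the summands are independent, with means at most 1 and second moments at most $B$. Hence $\mathbb E'W\le1$ and $\mathrm{Var}'(W)\le\gamma^2$, so $\mathbb E'[W;E]\le\mathbb P'(E)+\gamma$. ∎

### 2.2 Procedure 1

**Assumption 1 (A Common Known Variance)** The streams are independent and $F_i=\mathcal N(\mu_i,\sigma^2)$, where σ is known and the means are arbitrary.

**Procedure 1 (Conversion with a Common Known Variance)**

**Input:** The procedure $\mathcal A$ and a number $0<\rho\le\alpha(1-\alpha)/25$.

**Initialization:** Set
$$u=\max\{1,\sigma^2/\delta^2\},\qquad\eta=\rho^2\min\{\sigma,\delta\},\qquad\gamma=\rho^{12},\qquad q=\frac{12\rho}{\alpha(1-\alpha)} .$$
A *level* is a number $s\in\{1,2,4,\dots\}$ with $\gamma^5u\le s\le u/\gamma$. Let $Y_{i,s}$ be the average of the block $X_{i,s},\dots,X_{i,2s-1}$.

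**Listing:** Run $\mathcal A$. Put $\mathbb J=\{i:N_i>u/\rho^2\}$ and $\ell=\gamma N/u+\gamma^{-240}$. Let $\mathbb L$ consist of:

1. the selection $I$;
2. every $i$ with $N_i>u/\gamma$;
3. each $i$ with $N_i>\rho^2u$, independently with probability $\rho^8$;
4. for each level $s$, the $\lfloor\ell\rfloor$ alternatives with the largest $Y_{i,s}$ among those with $N_i\ge2s-1$ (all of them if there are fewer).

**Screening:** The *finalists* are the members of $\mathbb L$ and, if $\mathbb J\neq\emptyset$, the output of $\mathrm{Select}(\mathbb J,\delta/2,\rho)$.

**Repetition:** With probability $q$, make a second, independent pass through Listing and Screening, and add its finalists.

**Stopping Rule:** Return $\mathrm{Select}(\text{finalists},\eta,\rho)$.

**Remark 1** Each call to $\mathcal A$ or Select uses new observations. We regard the coins of rule 3, one per alternative, as part of the run. Then $\mathbb J$ and $\mathbb L$ are functions of the run that respect relabeling, since ties have probability zero.

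**Theorem 1** If Assumption 1 holds, then Procedure 1 is a $(\delta,\alpha)$-PAC procedure for every $k$ and every symmetric $(\delta,\alpha)$-IZ procedure $\mathcal A$.

Call $i$ *safe* if $\mu_i\ge\mu_b-\delta+\eta$, and let $\mathbb G$ be the set of safe alternatives. We first reduce validity to three conditions. The reduction uses only that $\eta\le\delta/2$ and that $\mathbb J$ and $\mathbb L$ respect relabeling, so it also applies in Section 3.

**Lemma 3** The procedure is $(\delta,\alpha)$-PAC if, for some $M\ge1$, the following hold at every configuration.

- **(C1)** If $|\mathbb G|>M$, then $\mathbb P(\mathbb L\cap\mathbb G=\emptyset)\le\alpha+5\rho$.
- **(C2)** If $\mathbb G=\{b\}$, then $\mathbb P(b\notin\mathbb J\cup\mathbb L)\le\alpha+\rho$.
- **(C3)** If $|\mathbb G|\le M$ and $j\in\mathbb G\setminus\{b\}$, then the model contains a law $R$ with mean below $\mu_b-\delta+\eta$ such that
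$$\mathbb P(E,\,j\notin\mathbb L)\le\mathbb P^{j\to R}(E)+\rho/M$$
for every event $E$ of the run that is unchanged by exchanging $j$ with any alternative outside $\mathbb G$.

*Proof.* Suppose that $|\mathbb G|\le M$, and let $e=\mathbb P(b\notin\mathbb J,\ \mathbb L\cap\mathbb G=\emptyset)$. For $j\in\mathbb G\setminus\{b\}$, apply (C3) with
$$E=\{b\notin\mathbb J,\ \mathbb L\cap(\mathbb G\setminus\{j\})=\emptyset\}.$$
In the new configuration, $b$ is still best, the safe set is $\mathbb G\setminus\{j\}$, and the value of $e$ is $\mathbb P^{j\to R}(E)$. Induction and (C2) give $e\le\alpha+2\rho$. If $b\in\mathbb J$, Screening produces a safe finalist except with conditional probability ρ.

Together with (C1), this shows that at every configuration a pass yields no safe finalist with probability at most $a=\alpha+5\rho$. If there is a safe finalist and the last call to Select succeeds, the output is within δ of the best. The error probability is therefore at most
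$$(1-q)a+qa^2+\rho=\alpha+6\rho-qa(1-a)\le\alpha,$$
because $a(1-a)\ge\alpha(1-\alpha)/2$. ∎

*Proof of Theorem 1.* Rescale so that $\sigma=1$, which gives $\eta=\rho^2/\sqrt u$. Take $M=\rho^{-10}$, and note that $\rho\le1/100$. Considering $\delta\le1$ and $\delta>1$ separately shows that
$$\delta\sqrt{\lfloor\theta u\rfloor}\le\sqrt\theta\qquad(0\le\theta<1). \tag{3}$$

**Condition (C1).** Raising a safe mean $\mu_i$ by $2\delta$ produces an IZ configuration with best alternative $i$. By (2) and (3),
$$\mathbb P(N_i\le\rho^2u,\ I\ne i)\le\alpha+2\rho\qquad(i\in\mathbb G).$$
By Markov's inequality, at least $(1-\rho)|\mathbb G|$ of these events occur with probability at most $(\alpha+2\rho)/(1-\rho)\le\alpha+4\rho$. Otherwise, either $I$ is safe or more than $\rho M$ safe alternatives are eligible under rule 3. That rule misses them all with probability at most $e^{-\rho^9M}\le\rho$.

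**Condition (C2).** Raising $\mu_b$ by η produces an IZ configuration. By (2),
$$\mathbb P(N_b\le u/\rho^2,\ I\ne b)\le\alpha+\eta\sqrt u/\rho=\alpha+\rho .$$

**Condition (C3).** Fix $j$ as in (C3). We prove the required inequality with error $14\gamma\le\rho/M$. Put $z=\sqrt{14\log(1/\gamma)}$. Then $2z\le\gamma^{-1/2}$, and $p=\mathbb P(\mathcal N(0,1)>z)\le\gamma^7$. For each level $s$, define the crowd
$$Q_s=\{i\notin\mathbb G:\ \mu_i\ge\mu_j-2z/\sqrt s\}.$$
Its members have means below $\mu_j$. Let $s_0$ be the lowest level, and put
$$n=|Q_{s_0}|,\qquad\ell^*=\gamma^{10}n+\gamma^{-240}.$$
For $\gamma^5\le\theta<1$, the lowest level $s\ge\theta u$ satisfies $2s-2\le4\theta u$, since either $s=1$ or $s<2\theta u$.

*Step 1: a small crowd cannot hide $j$.* We claim that, for each level $s$,
$$\mathbb P\big(j\notin\mathbb L,\ N_j\ge2s-1,\ \ell\ge4|Q_s|\big)\le2\gamma. \tag{4}$$
Call $i$ *lucky* if $N_i\ge s$ and $Y_{i,s}>\mu_i+z/\sqrt s$. Order the alternatives by the time at which $\mathcal A$ starts reading their level-$s$ blocks. Each new block, after centering, is independent of the run so far and of the earlier blocks. The indicators of being lucky therefore form an initial segment, of length at most $N/s$, of an i.i.d. Bernoulli($p$) sequence $\xi_1,\xi_2,\dots$.

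The process $\exp(\xi_1+\dots+\xi_m-2pm)$ is a nonnegative supermartingale. By its maximal inequality, except with probability γ, the number of lucky alternatives is at most
$$2pN/s+\log(1/\gamma)\le2\gamma^2N/u+\log(1/\gamma).$$
Also, $Y_{j,s}\ge\mu_j-z/\sqrt s$ except with probability γ. Outside these two events, every alternative with $N_i\ge2s-1$ and $Y_{i,s}\ge Y_{j,s}$ is safe, belongs to $Q_s$, or is lucky. If $\ell\ge4|Q_s|$, there are at most
$$M+\ell/4+2\gamma^2N/u+\log(1/\gamma)\le\ell$$
such alternatives. Rule 4 then lists $j$ whenever $N_j\ge2s-1$, which proves (4).

*Step 2: a short run rarely examines $j$.* We claim that
$$\mathbb P(N_j>\gamma^8u,\ \ell<\ell^*)\le4\gamma. \tag{5}$$
The inequality $\ell<\ell^*$ means $N<\gamma^9nu$, so we may assume $n\ge1$. Put $t=\gamma^8u$. Let $\tau_i$ be the step at which $\mathcal A$ reads observation $\lfloor t\rfloor+1$ of $i$, with $\tau_i=\infty$ if it never does. Let $A_i=\{\tau_i\le\gamma^9nu\}$. At most $\gamma n$ of these events occur together, so the average of $\mathbb P(A_i)$ over $Q_{s_0}$ is at most γ.

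For $i\in Q_{s_0}$ we have $\mu_j-\mu_i\le\gamma^{-3}/\sqrt u$, and hence $d_t(F_i,F_j)\le\gamma$. The event $A_j\cap\{\tau_j<\tau_i\}$ depends on streams $i$ and $j$ only through their first $\lfloor t\rfloor$ entries. Exchanging $F_i$ and $F_j$ changes its probability by at most $2\gamma$. By symmetry, the new probability is $\mathbb P(A_i,\tau_i<\tau_j)$. Moreover, $A_j\cap\{\tau_i<\tau_j\}\subset A_i$. Thus $\mathbb P(A_j)\le2\mathbb P(A_i)+2\gamma$, and averaging over $i$ proves (5).

Call a level $s$ *crowded* if $4|Q_s|>\ell^*$. If $s$ is not crowded, (4) and (5) give
$$\mathbb P\big(j\notin\mathbb L,\ N_j>\max\{2s-2,\gamma^8u\}\big)\le6\gamma. \tag{6}$$

*Step 3: suppose that no level $s\ge\gamma^2u$ is crowded.* Applying (6) to the lowest such level gives $\mathbb P(j\notin\mathbb L,\ N_j>4\gamma^2u)\le6\gamma$. Take $R=\mathcal N(\mu_j-\delta,1)$. By (2) and (3),
$$\mathbb P(E,\,j\notin\mathbb L)\le\mathbb P^{j\to R}(E)+8\gamma .$$

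*Step 4: suppose that the highest crowded level $s$ satisfies $s\ge\gamma^2u$.* Then
$$\mathbb P(j\notin\mathbb L,\ N_j>4s)\le6\gamma. \tag{7}$$
This follows from (6) if $2s$ is a level, and from rule 2 otherwise. The means in $Q_s$ lie within $w=2z/\sqrt s\le\gamma^{-3/2}/\sqrt u$ of $\mu_j$, and
$$4|Q_s|>\max\{\gamma^{10}n,\gamma^{-240}\}.$$

Let $D=\{N\le4nu/\gamma\}$ and $v=u\gamma^{-13}$. On $D$, at most $4n\gamma^{12}\le\gamma|Q_s|/2$ alternatives have $N_i>v$. Hence at least half of the members of $Q_s$ satisfy $\mathbb P(D,N_i>v)\le\gamma$. Cover $[\mu_j-w,\mu_j]$ by at most $2\gamma^{-9}$ intervals of length $\gamma/\sqrt v$. One interval contains the means of a set $H$ of these members with
$$|H|\ge\gamma^9|Q_s|/4\ge\gamma^{-227}.$$
Let $R$ be the law of one member of $H$. Its mean is below $\mu_b-\delta+\eta$, and $d_v(F_i,R)\le\gamma$ for all $i\in H$.

For $t=4s$ and $i\in H$, the ratio $f_j^{(t)}/f_i^{(t)}$ has second moment
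$$e^{t(\mu_j-\mu_i)^2}\le e^{16z^2}=\gamma^{-224}$$
under $f_i^{(t)}$. Since $(x-B)^+\le x^2/B$, Lemma 2 applies to $E\cap D$ with $B=\gamma^{-225}$. Together with (7), it gives
$$\mathbb P(E,D,\,j\notin\mathbb L)\le\mathbb P^{j\to R}(E,D)+10\gamma. \tag{8}$$

It remains to treat long runs with the same $R$. On $D^c$ we have $\ell\ge4n$, so (4) at level $s_0$ gives
$$\mathbb P(D^c,\ j\notin\mathbb L,\ N_j>4\gamma^5u)\le2\gamma .$$
Also, $d_{4\gamma^5u}(F_j,R)\le2\gamma^{5/2}\sqrt u\,w\le2\gamma$. By (2),
$$\mathbb P(E,D^c,\,j\notin\mathbb L)\le\mathbb P^{j\to R}(E,D^c)+4\gamma. \tag{9}$$
Adding (8) and (9) proves (C3). Lemma 3 completes the proof. ∎

### 2.3 Asymptotic Efficiency

Let $N'$ be the total sample size of the converted procedure. The next bound holds whether or not the configuration is an IZ configuration.

**Theorem 2** There are absolute constants $c_1,C,K>0$ with the following property. If Assumption 1 holds, $0<\varepsilon\le1$ and $\rho=c_1\varepsilon\alpha(1-\alpha)$, then Procedure 1 satisfies, for all $k$ and all means,
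$$\mathbb EN'\le(1+\varepsilon)\,\mathbb EN+C\,[\varepsilon\alpha(1-\alpha)]^{-K}\max\{1,\sigma^2/\delta^2\}.$$

*Proof.* Since $|\mathbb J|\le\rho^2N/u$, Lemma 1 bounds the expected cost of Screening by $5c_0\rho\,\mathbb EN$ per pass. There are at most $1+72\log_2(1/\rho)\le\rho^{-2}$ levels. The expected number of finalists from one pass is therefore at most
$$2+(\gamma+\rho^6+\gamma\rho^{-2})\frac{\mathbb EN}u+\rho^{-2}\gamma^{-240}\le2\rho^6\frac{\mathbb EN}u+2\rho^{-2882}.$$
The last call to Select costs at most $2c_0u\rho^{-5}$ per finalist in expectation. Thus
$$\mathbb EN'\le(1+q)\big[(1+9c_0\rho)\,\mathbb EN+4c_0u\rho^{-2887}\big].$$
With $c_1=1/(48+5c_0)$ we have $q\le\varepsilon/4$ and $9c_0\rho\le\varepsilon/2$. The theorem follows with $K=2887$. ∎

To compare the two formulations, measure a procedure by either its largest expected sample size over a permutation-invariant set of mean vectors, or its average expected sample size under an exchangeable prior. The set may consist of the relabelings of a single vector. Let $V_{\rm IZ}$ and $V_{\rm PAC}$ be the infima of the chosen measure over all $(\delta,\alpha)$-IZ and all $(\delta,\alpha)$-PAC procedures.

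**Corollary 1** If Assumption 1 holds and $k\ge\max\{u,2/(1-\alpha)\}$, then, for every such measure,
$$V_{\rm IZ}\le V_{\rm PAC}\le\big[1+C_\alpha(u/k)^{1/(K+1)}\big]V_{\rm IZ},$$
where $C_\alpha$ depends only on α.

*Proof.* Every PAC procedure is an IZ procedure, which gives the first inequality. For the second, note that random relabeling does not increase either measure. Raising $\mu_i$ far enough and using (2) with $t=0$ gives $\mathbb P(N_i=0,I\ne i)\le\alpha$. Summing over $i$ yields
$$\mathbb EN\ge(1-\alpha)k-1\ge(1-\alpha)k/2 .$$
Now apply Theorems 1 and 2 with $\varepsilon=(u/k)^{1/(K+1)}$. ∎

For fixed α and $\sigma/\delta$, the minimax, Bayes and configuration-wise costs of the two formulations thus agree to first order as $k\to\infty$. Any leading constant proved for one formulation holds for the other.

## 3 PROCEDURE FOR UNKNOWN AND UNEQUAL VARIANCES

With unequal variances, an alternative can stand out through its variability as well as its mean. The list must therefore include alternatives whose variability is unusual. The argument does not need normality.

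### 3.1 Procedure 2

**Assumption 2 (Unknown and Unequal Variances)** The streams are independent and $f_i(x)=\sigma_i^{-1}g_i((x-\mu_i)/\sigma_i)$, where $\mu_i\in\mathbb R$, $\sigma_i>0$ and $g_i\in\mathcal F$ are unknown. The known set $\mathcal F$ is compact in $L^1$ and consists of everywhere positive densities with mean 0 and variance 1.

The normal model is the case in which $\mathcal F$ contains only the standard normal density. Another example is the family of standardized Student densities with degrees of freedom in $[3,\infty]$.

Call alternative $i$ *$T$-regular* if $1/T\le|X_{i,1}-X_{i,2}|/\delta\le T$.

**Procedure 2 (Conversion with Unknown and Unequal Variances)**

**Input:** A procedure $\mathcal A$ that takes at least two observations from each alternative, and numbers $0<\rho\le\alpha(1-\alpha)/25$, $0<\eta\le\delta/2$ and $T_1,T_2\ge2$.

**Listing:** Run $\mathcal A$. Let $\mathbb J$ consist of the alternatives that have $N_i>T_1$ or are not $T_1$-regular. If $N>T_2k$, let $\mathbb L$ contain all alternatives. Otherwise let it consist of:

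1. the selection $I$;
2. every $i$ that has $N_i>T_2$ or is not $T_2$-regular;
3. each $i$, independently with probability $1/T_2$;
4. the $\lfloor k/T_2\rfloor$ alternatives with the largest $X_{i,1}$ among the $T_2$-regular ones (all of them if there are fewer).

**Screening, Repetition and Stopping Rule:** As in Procedure 1, with $q=12\rho/[\alpha(1-\alpha)]$.

### 3.2 Validity and Asymptotic Efficiency

**Theorem 3** Let Assumption 2 hold and $0<\varepsilon\le1$. There are $\rho$, $\eta/\delta$, $T_1$, $T_2$ and $k_0$, depending only on $\alpha$, ε and $\mathcal F$, with the following property. Let $k\ge k_0$, and let $\mathcal A$ be a symmetric $(\delta,\alpha)$-IZ procedure for this model that samples every alternative at least twice. Then Procedure 2 is $(\delta,\alpha)$-PAC, with no restriction on the variances. Moreover,
$$\mathbb EN'\le(1+\varepsilon)\,\mathbb EN$$
at every configuration with $\varepsilon\le\sigma_i/\delta\le1/\varepsilon$ for all $i$.

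*Proof.* Rescale so that $\delta=1$. Compactness makes $\mathcal F$ uniformly integrable. Together with Chebyshev's inequality, this shows that $|X_{i,1}-X_{i,2}|/\sigma_i$ is tight in $(0,\infty)$, uniformly over the model. In particular, Lemma 1 applies. We also use that the density $f_i$ depends continuously on $(\mu_i,\sigma_i,g_i)$ in $L^1$.

**Parameters and cost.** Let $\omega(T)$ be the supremum, over laws with $\sigma_i\in[\varepsilon,1/\varepsilon]$, of the probability of not being $T$-regular. Then $\omega(T)\to0$. Since $N\ge2k$, every configuration covered by the cost bound satisfies
$$\mathbb E|\mathbb J|\le\Big(\frac1{T_1}+\omega(T_1)\Big)\mathbb EN,\qquad\mathbb E|\mathbb L|+1\le\Big(\frac1k+\frac4{T_2}+\omega(T_2)\Big)\mathbb EN .$$
Using these bounds and Lemma 1, choose the parameters in the following order.

- Take $\rho=\varepsilon\alpha(1-\alpha)/48$, so that $q=\varepsilon/4$.
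- Take $T_1$ so large that Screening costs at most $\varepsilon\,\mathbb EN/4$ per pass.
- Put $\sigma_0=\sqrt{\rho/2}/T_1$. Take $\eta\le1/2$ so small that a shift by η moves every law with $\sigma_i\ge\sigma_0$ by at most $\rho/T_1$ in $d_1$. This is possible because $\mathcal F$ is compact.
- Take $T_2$ and $k_0$ so large that the last call to Select costs at most $\varepsilon\,\mathbb EN/4$ per pass.

Then $\mathbb EN'\le(1+\varepsilon/4)(1+\varepsilon/2)\,\mathbb EN\le(1+\varepsilon)\,\mathbb EN$. We now verify the conditions of Lemma 3 at an arbitrary configuration, with $M=T_2/\rho$, increasing $k_0$ as needed.

**Conditions (C1) and (C2).** Rule 3 misses more than $M$ given alternatives with probability at most $e^{-1/\rho}\le\rho$, which gives (C1). For (C2), suppose first that $\sigma_b<\sigma_0$. Then $b$ is $T_1$-regular with probability at most $2\sigma_0^2T_1^2=\rho$. If $\sigma_b\ge\sigma_0$, raise $\mu_b$ by η and apply (2) with $t=T_1$.

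**Condition (C3).** Put $\gamma=\rho/(4M)$. Choose $S\ge1$ so that an alternative with $\sigma_i\notin[1/S,S]$ is $T_2$-regular with probability at most $\gamma/T_2$. Put $w=S\sqrt{T_2/\gamma}$. If $\sigma_i\le S$, then $\mathbb P(|X_{i,1}-\mu_i|\ge w)\le\gamma/T_2$. Define
$$Q=\{i\notin\mathbb G:\ 1/S\le\sigma_i\le S,\ \mu_i\ge\mu_j-2w\}.$$
If $\sigma_j\notin[1/S,S]$, rule 2 gives $\mathbb P(j\notin\mathbb L)\le\gamma$, so any $R$ with a low enough mean works. Assume from now on that $\sigma_j\in[1/S,S]$.

Suppose that $|Q|\le k/(4T_2)$. Each $i\notin\mathbb G\cup Q$ is both $T_2$-regular and satisfies $X_{i,1}\ge\mu_j-w$ with probability at most $\gamma/T_2$. By Markov's inequality, at most $k/(2T_2)$ alternatives do so, except with probability $2\gamma$. Also, $X_{j,1}\ge\mu_j-w$ except with probability γ. Outside these events, rule 2 or rule 4 lists $j$, provided that $k\ge4T_2M$. Thus $\mathbb P(j\notin\mathbb L)\le3\gamma$, and again any $R$ with a low enough mean works.

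Suppose that $|Q|>k/(4T_2)$. Let $D=\{N\le T_2k\}$ and $v=8T_2^2/\gamma$. On $D$, at most $\gamma|Q|/2$ alternatives have $N_i>v$. Hence at least half of the members of $Q$ satisfy $\mathbb P(D,N_i>v)\le\gamma$.

After a shift by $-\mu_j$, the densities of $j$ and of the members of $Q$ lie in a compact set $\mathcal K$, the image of $[-2w,0]\times[1/S,S]\times\mathcal F$. Cover $\mathcal K$ by $m$ sets of $d_1$-diameter at most $\gamma/v$. One of them contains the laws of a set $H$ of at least $k/(8T_2m)$ of the members just found. Let $R$ be the law of one member of $H$.

With $t=T_2$, the functions
$$(f,h)\mapsto\int\big(f^{(t)}-Bh^{(t)}\big)^+$$
are continuous on $\mathcal K^2$. They decrease to zero as $B\to\infty$, because $h>0$. By Dini's theorem, some $B$ makes the integral at most γ throughout $\mathcal K^2$. Neither $m$ nor $B$ depends on $k$ or on the configuration. For $k\ge8T_2mB/\gamma^2$, Lemma 2 gives
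$$\mathbb P(E,\,j\notin\mathbb L)\le\mathbb P(E,D,\,N_j\le T_2)\le\mathbb P^{j\to R}(E)+4\gamma .$$
This is (C3). ∎

Letting ε decrease slowly with $k$ gives $\mathbb EN'\le(1+o(1))\,\mathbb EN$. The bound is uniform over $\mathcal A$, over all means, and over ratios $\sigma_i/\delta$ in any compact subset of $(0,\infty)$.

## 4 LIMITS OF THE CONVERSION

### 4.1 Additional Sampling Is Necessary

One might hope that the data of an IZ procedure always support a PAC decision, perhaps after a bounded number of further observations. This is false.

**Proposition 1** Let Assumption 1 hold, and fix $\delta$, σ and $\alpha\le1/2$. There are $c,C>0$ such that, for all large $k$, some symmetric $(\delta,\alpha)$-IZ procedure $\mathcal A$ with $N\le Ck^3\log k$ has the following property. Every $(\delta,\alpha)$-PAC procedure that begins by running $\mathcal A$ to completion takes, at some configuration, at least $ck$ further observations in expectation.

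*Proof.* Let $\delta=1$, and call the $k-2$ points $-1/k,\dots,-(k-2)/k$ the *grid*. After a random relabeling, $\mathcal A$ proceeds in three stages.

1. It takes a constant number of observations from each alternative, so that each sample mean errs by more than $1/4$ with probability at most $\alpha/10$. Let $W$ be the set of alternatives with sample mean in $[7/4,9/4]$.
2. It estimates every mean outside $W$ from $O(k^2\log k)$ new observations, so that all errors are below $1/(4k)$ except with probability $\alpha/10$. If the estimates lie within $1/(4k)$ of distinct grid points, it *quits* and selects at random.
3. Otherwise it estimates every mean from $O(\log k)$ new observations, so that all errors are below $1/2$ except with probability $\alpha/10$. It selects the largest estimate.

Consider an IZ configuration. If $\mu_b>5/2$, then $b\notin W$ except with probability $\alpha/10$, and an accurate second stage does not quit. If $\mu_b\le5/2$, the other $k-1$ means are below $3/2$. Either one of them is at distance at least $1/(2k)$ from the grid, or two are at distance less than $1/(2k)$ from the same grid point. These one or two alternatives are outside $W$ except with probability $\alpha/5$, and again an accurate second stage does not quit. Hence $\mathcal A$ errs with probability at most $2\alpha/5$.

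Now assign the grid points and two copies of the mean 2 to the alternatives in uniformly random order. Except with probability $3\alpha/10$, both best alternatives are in $W$ and $\mathcal A$ quits. Given the assignment, alternatives enter $W$ independently with probabilities bounded away from zero. Thus, for some $a>0$, we have $|W|\ge ak$ with probability tending to one.

On these events, reveal all means outside $W$. Also reveal the mean of any alternative that is subsequently sampled or selected. The posterior probability of an assignment of the unrevealed means is proportional to its first-stage likelihood. Exchanging two of these means changes the likelihood by at most a constant factor Λ, because all relevant means and sample means lie in $[-1,9/4]$. Hence, while $r$ members of $W$ are unrevealed, any given one is best with posterior probability at most $2\Lambda/r$.

For a small constant $a'>0$, the probability of reaching a best alternative within $a'k$ further steps is therefore at most $\alpha/10$. Here the final selection counts as a step. Only the two best alternatives are acceptable under (1). A PAC procedure must thus take more than $a'k$ steps with probability at least $1-\alpha-2\alpha/5-o(1)$, which exceeds $1/4$ for large $k$. Some assignment then has the asserted expected cost. ∎

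Take $k$ of order $\varepsilon^{-1/3}$. For conversions that begin by running $\mathcal A$, the additive term in Theorem 2 must then be at least of order $\varepsilon^{-1/3}$.

### 4.2 Common Random Numbers

Let $k$ be even, and divide the alternatives into known pairs. The vectors $(X_{1,t},\dots,X_{k,t})$, $t\ge1$, are i.i.d. normal with unknown means and known common variance $\sigma^2$. The correlation is a known $r\in[0,1)$ within each pair and zero between pairs.

**Theorem 4** In this model, let $k\ge16$ and $\alpha\le1/4$. There is a $(\delta,\alpha)$-IZ procedure whose expected sample size, at every permutation of the mean vector $(0,\dots,0,2\delta)$, is at most
$$C_\alpha\Big[k+\big((1-r)k+1\big)\frac{\sigma^2}{\delta^2}\Big].$$
At each of these vectors, every $(\delta,\alpha)$-PAC procedure has expected sample size at least $k\sigma^2/(128\delta^2)$.

*Proof.* Put
$$\tau^2=2(1-r)\sigma^2,\qquad a=\frac{\tau^2}{\delta}\log\frac2\alpha,\qquad T=\Big\lceil\frac{32\tau^2}{\delta^2}\log\frac{2k}\alpha\Big\rceil .$$
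For each pair, let $Z(t)$ be the sum of the first $t$ differences between its members. Discard both members at the first $t\le T$ with $|Z(t)|\le\delta t/2-a$. Apply $\mathrm{Select}(\cdot,\delta,\alpha/2)$ to the survivors, or select arbitrarily if there are none. Whenever Select takes an observation, read and ignore the corresponding observation of the partner. This doubles its cost and makes the observations it uses independent.

At an IZ configuration, the pair containing the best alternative has drift above δ, after a change of sign if necessary. Then $\exp\{-\delta(Z(t)-\delta t/2)/\tau^2\}$ is a supermartingale, so this pair is discarded with probability at most $e^{-\delta a/\tau^2}=\alpha/2$. The IZ guarantee follows.

A pair with equal means survives a step $t\ge4a/\delta$ with probability at most
$$\mathbb P(|Z(t)|>\delta t/4)\le2e^{-\delta^2t/(32\tau^2)}.$$
Its expected cost is therefore $O_\alpha(1+\tau^2/\delta^2)$, and it survives step $T$ with probability at most $\alpha/k$. The one unequal pair costs at most $2T$, and the expected number of survivors is at most 3. Lemma 1 gives the upper bound.

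Now consider a PAC procedure. At most three pairs contain its selection with probability above $1/4$. At least $k/2-4\ge k/4$ of the equal pairs therefore contain it with probability at most $1/4$. Raise both means of one such pair by $4\delta$. By (1), the probability becomes at least $3/4$.

Reveal both observations of a replication of this pair as soon as either is read. Each revealed replication contributes Kullback–Leibler divergence
$$\frac{16\delta^2}{(1+r)\sigma^2}\le\frac{16\delta^2}{\sigma^2}.$$
By the chain rule, the total divergence is this contribution times the expected number of revealed replications under the original means (cf. Kaufmann et al. 2016). By Pinsker's inequality, the total is at least $1/2$. The pair thus receives at least $\sigma^2/(32\delta^2)$ observations in expectation. Summing over the pairs completes the proof. ∎

The ratio of the two costs is at least of order $(\delta^2/\sigma^2+1-r+1/k)^{-1}$, which can be arbitrarily large. An IZ procedure may discard two alternatives on learning that they are tied. A PAC procedure must also learn whether they are tied at the top. Correlation makes the first task cheap and leaves the second expensive.

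## 5 CONCLUSION

For independent normal alternatives with a common known variance, every IZ procedure run with random labels can be given the PAC guarantee at the same δ and α. With δ, α and the variance fixed, the relative cost vanishes as $k$ grows, uniformly in the means. The same holds for unknown variances in a fixed compact range of positive values, when each alternative is sampled at least twice. Under CRNs, the IZ assumption can instead save an unbounded factor.

The exponent in Theorem 2 is very large, and the threshold in Theorem 3 is not explicit. Our results therefore compare the two formulations but do not supply a practical procedure. The best exponent, and a conversion that is economical at realistic $k$, remain open.
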